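\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}

\title{A short proof of the discrepancy bound for\\ uniformly ergodic Markov chain quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dick, Rudolf and Zhu showed that every uniformly ergodic Markov chain can be driven by a deterministic sequence so that the discrepancy of its first $n$ states is of (almost) the Monte Carlo order $n^{-1/2}$. We give a short, self-contained proof. The Poisson equation and the martingale decomposition are replaced by one identity for the even part of the product $\prod_i(1+tY_i)$ and a one-line induction. For a chain which is uniformly ergodic with $(\alpha,M)$, the same argument lowers the factor $8M/(1-\alpha)$ in the bound to $4\sqrt{M/(1-\alpha)}$.
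\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60J22, 65C40; secondary 60E15, 65C05.\\
\emph{Keywords:} Markov chain quasi-Monte Carlo, uniform ergodicity, discrepancy, probabilistic method.

\section{Introduction}

A Markov chain with stationary distribution $\pi$ is usually simulated through a recursion $X_i=\varphi(X_{i-1};U_i)$ with independent uniform inputs $U_i$. In Markov chain quasi-Monte Carlo one feeds a deterministic \emph{driver sequence} $u_1,\dots,u_n$ into the same recursion. The resulting points $P_n=\{x_1,\dots,x_n\}$ are judged by their discrepancy $D^\ast_{\mathscr A,\pi}(P_n)$, which is the largest error made in estimating $\pi(A)$ for $A$ in a class $\mathscr A$ of test sets.

Chen, Dick and Owen \cite{CDO} proved consistency of the method on continuous state spaces. A rate was obtained by Dick, Rudolf and Zhu \cite[Theorem~2]{DRZ}: if the chain is uniformly ergodic with $(\alpha,M)$ and $\Gamma_\delta$ is a $\delta$-cover of $\mathscr A$, then for every starting point some driver sequence achieves
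\begin{equation}\label{eq:DRZ}
D^\ast_{\mathscr A,\pi}(P_n)\le \frac{8M}{1-\alpha}\,\frac{\sqrt{\log|\Gamma_\delta|}}{\sqrt n}+\delta .
\end{equation}
The main work in their proof is a version of the Hoeffding inequality of Glynn and Ormoneit \cite{GO}. One solves the Poisson equation, splits the sum into a martingale and boundary terms, and applies Hoeffding's lemma conditionally at each step. The resulting tail bound, valid above a threshold, is then applied to the differences of sets in $\Gamma_\delta$.

Several other concentration inequalities are available. Dick and Rudolf \cite{DR} use a spectral one to treat reversible variance bounding chains, and short proofs of spectral inequalities were given by Rao \cite{Rao} and Kachaiev \cite{Kac}. These results assume an $L_2$ spectral gap and an initial distribution with a density, so they do not directly yield \eqref{eq:DRZ}. The inequality of Paulin \cite[Corollary~2.11]{Pau} allows any starting point and has a variance term linear in the mixing time. It is proved by combining martingales with couplings and a partition of the chain into blocks.

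The purpose of this paper is to prove \eqref{eq:DRZ} with none of these tools. For a test set $A$ let $Y_i=1_{X_i\in A}-\pi(A)$, and let $Q_k$ be the even part, as a polynomial in $t$, of $\prod_{i\le k}(1+tY_i)$. Then $Q_k\ge0$ for $0\le t\le 1$, and
\[
Q_k=1+t^2\sum_{1\le i<j\le k}Q_{i-1}Y_iY_j .
\]
In each term only the factor $Y_j$ depends on the chain after time $i$, and its conditional mean is exactly what uniform ergodicity bounds. This estimates $\EE Q_n$ by induction, and a good driver sequence is found by averaging. The outcome, Theorem~\ref{thm:main}, holds for all values of the parameters and implies \eqref{eq:DRZ} with a smaller constant. We point out that \eqref{eq:DRZ} has to be read with two normalizations which its proof in \cite{DRZ} uses tacitly. Without them it fails for trivial reasons, see Section~\ref{sec:norm}.

Our contribution is the proof, and it builds on two known ideas. Bounding an exponential by a product of linear factors is the device of Azuma \cite{Az} for multiplicative systems, where the product has mean one; see Karagulyan \cite{Kar} for nearly multiplicative systems. Expanding to second order and conditioning at the earlier index is the idea behind the bounds for even moments of Rio \cite[Theorem~2.4]{Rio}. This is the closest earlier result, and the estimate in Proposition~\ref{prop:exp} below also follows from it by summing over the moments. We have not seen the two ideas combined. For the product, the second-order expansion is an exact algebraic identity, so neither Taylor remainders nor individual moments have to be estimated. Elementary symmetric polynomials of a fixed degree were used for tail bounds by Schmidt, Siegel and Srinivasan \cite{SSS}, and for finite Markov chains by Saks, Srinivasan and Valieva \cite{SSV}. The random choice of the driver sequence and the use of $\delta$-covers are as in \cite{DRZ} and, for the unit cube, in \cite{HNWW}. As in those papers, we do not obtain an explicit construction.

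The paper is organized as follows. Section~\ref{sec:back} fixes the notation. Section~\ref{sec:exist} contains the proof, which relies on no cited result, followed by its consequences and a discussion of the normalizations.

\section{Background and notation}\label{sec:back}

We work in the setting of \cite{DRZ}. The state space is $G\subseteq\mathbb R^d$, with Borel $\sigma$-algebra $\mathcal B(G)$ and a probability measure $\pi$. Logarithms are natural.

\subsection{Discrepancy}

\begin{definition}[Discrepancy]
Let $P_n=\{x_1,\dots,x_n\}\subseteq G$, counted with multiplicity, and let $\mathscr A\subseteq\mathcal B(G)$ be a nonempty class of test sets. For $A\in\mathcal B(G)$ put
\[
\Delta_{n,A}=\frac1n\sum_{i=1}^n1_{x_i\in A}-\pi(A),
\qquad\text{and let}\qquad
D^\ast_{\mathscr A,\pi}(P_n)=\sup_{A\in\mathscr A}|\Delta_{n,A}| .
\]
\end{definition}

\begin{definition}[$\delta$-cover]
A finite family $\Gamma_\delta\subseteq\mathcal B(G)$ is a $\delta$-cover of $\mathscr A$ with respect to $\pi$ if each $A\in\mathscr A$ satisfies $C\subseteq A\subseteq D$ for some $C,D\in\Gamma_\delta$ with $\pi(D\setminus C)\le\delta$.
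\end{definition}

\subsection{Markov chains}

Let $K$ be a transition kernel on $G$ with stationary distribution $\pi$, and write $K^j$ for the $j$-step kernel.

\begin{definition}[Uniform ergodicity]
For $\alpha\in[0,1)$ and $M\in(0,\infty)$, we call $K$ uniformly ergodic with $(\alpha,M)$ if
\begin{equation}\label{eq:erg}
|K^j(x,A)-\pi(A)|\le\alpha^jM
\qquad\text{for all } x\in G,\ A\in\mathcal B(G),\ j\ge1 .
\end{equation}
In this case we set
\[
L=\sum_{j\ge1}\alpha^jM=\frac{\alpha M}{1-\alpha}.
\]
\end{definition}

\begin{definition}[Update function]
A measurable map $\varphi\colon G\times[0,1]^s\to G$ is an update function for $K$ if, for $U$ uniform on $[0,1]^s$ and every $x\in G$, the law of $\varphi(x;U)$ is $K(x,\cdot)$.
\end{definition}

A starting point $x_0\in G$ and a driver sequence $u_1,\dots,u_n\in[0,1]^s$ determine $P_n$ through
\begin{equation}\label{eq:path}
x_i=\varphi(x_{i-1};u_i),\qquad i=1,\dots,n .
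\end{equation}
The symbols $\PP$ and $\EE$ refer to a driver sequence of independent uniform variables $U_1,\dots,U_n$. We then write $X_i$ for $x_i$, and $\mathcal F_i$ for the $\sigma$-algebra generated by $U_1,\dots,U_i$. Since $X_i$ is $\mathcal F_i$-measurable and $U_{i+1}$ is independent of $\mathcal F_i$, the conditional law of $X_{i+1}$ given $\mathcal F_i$ is $K(X_i,\cdot)$. Iterating gives the Markov property
\begin{equation}\label{eq:markov}
\PP(X_j\in A\mid\mathcal F_i)=K^{j-i}(X_i,A),\qquad 0\le i<j\le n .
\end{equation}

\section{On the existence of good driver sequences}\label{sec:exist}

We begin with a single test set.

\begin{proposition}\label{prop:exp}
Let $K$ be uniformly ergodic with $(\alpha,M)$. For all $x_0\in G$, $A\in\mathcal B(G)$, $n\ge1$ and $\theta>0$,
\[
\EE\, e^{\theta n|\Delta_{n,A}|}\le 2\,e^{(1+2L)n\theta^2/2}.
\]
\end{proposition}

\begin{proof}
Put $Y_i=1_{X_i\in A}-\pi(A)\in[-1,1]$ and $t=\tanh\theta\in(0,1)$. For $0\le k\le n$ define
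\[
Q_k=\frac12\prod_{i=1}^k(1+tY_i)+\frac12\prod_{i=1}^k(1-tY_i)
=\sum_{\substack{I\subseteq\{1,\dots,k\}\\ |I|\text{ even}}}\ \prod_{i\in I}(tY_i).
\]
The first expression shows that $Q_k\ge0$. In the second, a nonempty set $I$ consists of its two largest elements $i<j$ and an arbitrary subset of $\{1,\dots,i-1\}$ of even size. Hence
\begin{equation}\label{eq:identity}
Q_k=1+t^2\sum_{1\le i<j\le k}Q_{i-1}Y_iY_j .
\end{equation}
By \eqref{eq:markov} and \eqref{eq:erg} we have $|\EE(Y_j\mid\mathcal F_i)|\le\alpha^{j-i}M$ for $i<j$. The factor $Q_{i-1}Y_i$ is $\mathcal F_i$-measurable and has modulus at most $Q_{i-1}$, so
\[
\EE(Q_{i-1}Y_iY_j)\le\alpha^{j-i}M\,\EE Q_{i-1}.
\]
Insert this into \eqref{eq:identity} and sum over $j$. By induction on $k$, starting from $Q_0=1$,
\begin{equation}\label{eq:induction}
\EE Q_k\le1+Lt^2\sum_{i=1}^k\EE Q_{i-1}
\le1+Lt^2\sum_{i=1}^k(1+Lt^2)^{i-1}=(1+Lt^2)^k .
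\end{equation}

By convexity, $e^{\theta y}\le\cosh\theta+y\sinh\theta=(1+ty)\cosh\theta$ for $y\in[-1,1]$. Since $n\Delta_{n,A}=Y_1+\dots+Y_n$, this gives
\[
e^{\theta n|\Delta_{n,A}|}\le\prod_{i=1}^ne^{\theta Y_i}+\prod_{i=1}^ne^{-\theta Y_i}\le2(\cosh\theta)^n\,Q_n .
\]
Take expectations and use \eqref{eq:induction}, together with $\cosh\theta\le e^{\theta^2/2}$ and $1+Lt^2\le1+L\theta^2\le e^{L\theta^2}$.
\end{proof}

\subsection{Monte Carlo rate of convergence}

Summing over the cover produces one driver sequence which serves all test sets.

\begin{theorem}\label{thm:main}
Let $K$ be uniformly ergodic with $(\alpha,M)$, with stationary distribution $\pi$ and update function $\varphi$. Let $\delta>0$ and let $\Gamma_\delta$ be a $\delta$-cover of $\mathscr A$ with respect to $\pi$. For every $x_0\in G$ and $n\ge1$ there are $u_1,\dots,u_n\in[0,1]^s$ for which the points \eqref{eq:path} satisfy
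\begin{equation}\label{eq:main}
D^\ast_{\mathscr A,\pi}(P_n)\le\sqrt{1+\frac{2\alpha M}{1-\alpha}}\;\frac{\sqrt{2\log(2|\Gamma_\delta|)}}{\sqrt n}+\delta .
\end{equation}
\end{theorem}

\begin{proof}
Write $m=|\Gamma_\delta|$ and $\tau=1+2L$, and let $\theta=\sqrt{2\log(2m)/(\tau n)}$. Choose a driver sequence at which $\sum_{C\in\Gamma_\delta}e^{\theta n|\Delta_{n,C}|}$ does not exceed its mean. By Proposition~\ref{prop:exp} the sum, and hence each of its terms, is then at most $2m\,e^{\tau n\theta^2/2}$. Taking logarithms,
\[
\max_{C\in\Gamma_\delta}|\Delta_{n,C}|\le\frac{\log(2m)}{n\theta}+\frac{\tau\theta}{2}=\sqrt{\frac{2\tau\log(2m)}{n}} .
\]
Given $A\in\mathscr A$, take $C,D\in\Gamma_\delta$ with $C\subseteq A\subseteq D$ and $\pi(D\setminus C)\le\delta$. Then
\[
\Delta_{n,C}-\delta\le\Delta_{n,A}\le\Delta_{n,D}+\delta ,
\]
and \eqref{eq:main} follows.
\end{proof}

The bound \eqref{eq:DRZ} is now a comparison of constants. We show in Section~\ref{sec:norm} that the two conditions in the next statement are already implicit in \cite{DRZ}.

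\begin{corollary}\label{cor:DRZ}
In the setting of Theorem~\ref{thm:main}, let $M/(1-\alpha)\ge1/2$ and $|\Gamma_\delta|\ge2$. Then the same driver sequence satisfies
\[
D^\ast_{\mathscr A,\pi}(P_n)
\le4\sqrt{\frac{M}{1-\alpha}}\;\frac{\sqrt{\log|\Gamma_\delta|}}{\sqrt n}+\delta
\le\frac{8M}{1-\alpha}\,\frac{\sqrt{\log|\Gamma_\delta|}}{\sqrt n}+\delta .
\]
\end{corollary}

\begin{proof}
With $b=M/(1-\alpha)\ge1/2$ we have $1+2\alpha b\le4b$ and $\sqrt b\le2b$. Moreover, $\log(2|\Gamma_\delta|)\le2\log|\Gamma_\delta|$.
\end{proof}

\begin{remark}
The pull-back discrepancy of \cite{DRZ} arises from $D^\ast_{\mathscr A,\pi}(P_n)$ on replacing $\pi(A)$ by $\frac1n\sum_{i=1}^n\PP(X_i\in A)$. By \eqref{eq:markov} and \eqref{eq:erg} these two numbers differ by at most $L/n$. Thus Theorem~\ref{thm:main} and Corollary~\ref{cor:DRZ} also hold for the pull-back discrepancy, with the additional term $\alpha M/(n(1-\alpha))$. This recovers \cite[Corollary~4]{DRZ}.
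\end{remark}

\subsection{Necessity of the normalizations}\label{sec:norm}

The statement of \cite[Theorem~2]{DRZ} places no lower bound on $M$ or on $|\Gamma_\delta|$, but its proof uses the following two conventions.

\begin{enumerate}
\item[(i)] \emph{Inequality \eqref{eq:erg} holds also for $j=0$}, that is, $|1_{x\in A}-\pi(A)|\le M$. This enters in \cite[Appendix~A]{DRZ}, where the solution of the Poisson equation is bounded by $\sum_{j\ge0}\alpha^jM$.
\item[(ii)] \emph{The cover contains the empty set.} This enters where each $D\in\Gamma_\delta$ is treated as a difference of two members of $\Gamma_\delta$. The convention is made explicit in \cite[Definition~4.1]{DR}.
\end{enumerate}

Under these conventions we obtain \eqref{eq:DRZ} in every case. If $G$ is a single point or $\Gamma_\delta=\{\emptyset\}$, the discrepancy vanishes. Otherwise (ii) gives $|\Gamma_\delta|\ge2$, and (i), applied to a singleton $A$ with $x\in A$ and with $x\notin A$, gives
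\[
M\ge\max\{1-\pi(A),\,\pi(A)\}\ge1/2 .
\]
So Corollary~\ref{cor:DRZ} applies. Finally, neither condition of that corollary can simply be omitted.

\begin{example}
Let $\pi$ be uniform on $G=\{0,1\}$ and let $K(x,\cdot)=\pi$. Then \eqref{eq:erg} holds for $j\ge1$ with $\alpha=0$ and any $M>0$. For $n=1$ every driver sequence gives $|\Delta_{1,\{0\}}|=1/2$. Take $\delta=1/20$. The right-hand side of \eqref{eq:DRZ} is less than $1/2$ both for $M=1/20$ with $\mathscr A=\Gamma_\delta=\{\emptyset,\{0\}\}$, and for $M=1$ with $\mathscr A=\Gamma_\delta=\{\{0\}\}$. Hence \eqref{eq:DRZ} fails in these two cases, whereas \eqref{eq:main} remains valid.
\end{example}

\end{document}
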